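# Convex Bi-Clustering Finds the Clusters without Finding the Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex bi-clustering maximizes a linear score minus a nuclear norm penalty over an entrywise box. Its known exact guarantees obtain the clusters by recovering every entry of a planted matrix. We ask what the program returns when no method can recover that matrix. We show that, with one-sided clusters, its solution can have exactly one distinct row per cluster, even when nearly half of its entries have the wrong sign. For symmetric sub-Gaussian labels this happens at every positive signal strength, given enough features. For Gaussian labels we determine the exact window of penalties in which it happens, with up to nearly the square root of the number of rows as the number of clusters.

## 1. Introduction

In one-sided bi-clustering, $m$ objects fall into hidden groups and each object is measured on $n$ features. Objects in a group share a feature profile, while the features have no groups of their own. Tissue samples measured on many genes are a typical example. Each gene may say very little, yet all the genes together can determine the groups.

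Lim et al. (2015) approach this task with a convex program, and give conditions under which its solution equals the planted matrix $Y^*$ of profiles. For such a conclusion to hold, the members of a group must reveal every feature of that group without error. Additional features make this harder, although they make clustering easier.

We therefore ask: **can the rows of the solution be exactly equal within clusters when the solution is far from $Y^*$?** One might expect not. The solution is then noisy and fractional, and no term in the program penalizes differences between rows.

The answer is yes, and we call the effect *fusion*. The nuclear norm forces the solution to have low rank. The box forces rows of the same cluster to agree wherever they are pressed against the same bound. Two rows of a rank-$r$ matrix that agree on $r$ independent columns agree everywhere.

Our main contribution is to locate this effect. Let $s$ be the signal-to-noise ratio of one feature, pooled over one cluster. With Gaussian labels, recovering $Y^*$ requires $s$ of order $\log n$. For wide matrices with at most $\sqrt m$ clusters, fusion requires only $s$ of order $\sqrt{m/n}$, up to logarithms. For fixed $s$ we find the sharp threshold. In a square matrix with many clusters, it is $s=3$.

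Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the results, and Section 5 discusses their use. All proofs are in the supplementary material that follows the references.

## 2. Related Work

The program we study is due to Xu et al. (2014) for binary labels and to Lim et al. (2015) for general labels and one-sided clusters. Both papers read the clusters from identical rows of the solution, and justify this by showing that the solution equals $Y^*$. We know of no earlier exact guarantee for this rule when $Y^*$ cannot be recovered.

Other methods are known to recover row clusters without the profiles. These include spectral and iterative methods for bipartite block models (Cai et al., 2021; Ndaoud et al., 2022) and the semidefinite relaxation of $k$-means (Giraud & Verzelen, 2019). X. Chen & Yang (2021) show that this relaxation attains the minimax cutoff for Gaussian mixtures. They also give a sufficient window for its penalized form, limited by the noise norm on one side and by row margins on the other, as ours is. J. Chen & Yang (2026) extend the cutoff to $c\log m$ clusters. Even et al. (2024) give evidence of a computational barrier. The $k$-means relaxation optimizes over membership matrices, so its target is a fixed combinatorial object. Our target is a random fractional matrix.

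Equal rows are usually produced by an explicit fusion penalty (Hocking et al., 2011; Chi et al., 2017). Bandeira et al. (2014) draw attention to relaxations that stay tight beyond exact recovery. Here the relaxation is not tight, but it preserves the partition.

Our proofs solve a restricted problem and then certify its solution, as in the primal-dual witness method (Wainwright, 2009). The sharp certificate uses Riesz products, a classical device from harmonic analysis.

## 3. Problem Setup

The $m=rK$ rows are partitioned into unknown clusters $C_1,\dots,C_r$ of size $K$, with $r,K\ge2$. The matrix $B\in\{\pm1\}^{r\times n}$ has independent uniform entries, and $Y^*_{ij}=B_{pj}$ for $i\in C_p$. This is the pattern in Theorem 2 of Lim et al. (2015), with column clusters of size one.

Each observed label is converted to a weight. We assume that the two classes are symmetric and scale the weights to unit noise variance:
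$$W_{ij}=Y^*_{ij}(E+\zeta_{ij}).$$
Here $E>0$, and the $\zeta_{ij}$ are i.i.d. and independent of $B$. They have mean $0$ and variance $1$, and satisfy $\mathbb E e^{t\zeta}\le e^{b^2t^2/2}$ for all $t$. Randomly flipped binary labels and Gaussian labels are both covered. The pooled signal-to-noise ratio is
$$s=KE^2 .$$

We write $A_i$ for a row of $A$, $A_{\cdot j}$ for a column, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

## 4. Algorithm and Main Results

For $\lambda>0$, the program is
$$\max_Y\ \langle W,Y\rangle-\lambda\|Y\|_*\qquad\text{s.t. } -1\le Y_{ij}\le 1\quad\forall i,j. \tag{1}$$
We say that (1) **fuses** if it has a unique solution $\hat Y$, and $\hat Y_i=\hat Y_{i'}$ holds exactly when $i$ and $i'$ lie in the same cluster.

**Theorem 1.** *There are a universal constant $c$ and a constant $C$ depending only on $b$ with the following property. Let $\eta=C(\log n)^c\sqrt{(m+r^2)/n}$. If*
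$$1+\eta\ \le\ \frac{\lambda^2}{n}\ \le\ 1+\frac{\min\{s,1\}}2,$$
*then (1) fuses with probability at least $1-1/n$.*

For $r\le K$ and $s\le1$, it thus suffices to have $m/s^2$ features, up to logarithms. This is the order of the low-degree computational barrier for Gaussian mixtures (Even et al., 2024).

**More features.** Fix $r$, $K$ and a flip probability in $(0,1/2)$, and let $n\to\infty$. The condition in Theorem 2 of Lim et al. (2015) eventually holds. However, even given the clusters, the best guess of each $B_{pj}$ fails independently with a fixed positive probability. No estimator recovers $Y^*$, so that statement needs a restriction on the aspect ratio. Theorem 1 shows that the intuition behind it is correct: with enough features, the program returns the exact clusters.

### 4.1. The Exact Window

Now let the noise be standard Gaussian and let $s>0$ be fixed. Take $g\sim N(\sqrt s,1)$. For $0<\ell<\sqrt{1+s}$, define $\tau$, $\mu$ and $h$ by
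$$\mathbb E\min\{g^2,\tau^2\}=\ell^2,\qquad \mu=\mathbb E(|g|-\tau)_+,\qquad h(\ell)=\frac{\tau\mu}{\ell}. \tag{2}$$
For $\ell\ge\sqrt{1+s}$, set $h(\ell)=\sqrt{1+s}-\ell$. The function $h$ is continuous and strictly decreasing (Appendix F).

**Theorem 2.** *Let $m\to\infty$ with $\log n=O(\log m)$ and $2\le r\le K^{1-a}$ for a fixed $a>0$. Suppose that $\lambda$ is deterministic and that*
$$\frac mn\to\gamma\in[0,\infty),\qquad \frac{K\log m}{n}\to\rho\in[0,\infty),\qquad \frac{\lambda}{\sqrt n}\to\ell\in[0,\infty].$$

1. *If $\ell>1+\sqrt\gamma$ and $h(\ell)>2\sqrt\rho$, then (1) fuses with probability tending to one. The fraction of entries of $\hat Y$ whose sign differs from $Y^*$ tends in probability to $\Phi(-\sqrt s)$, where $\Phi$ is the standard normal distribution function.*
2. *If $\ell<1+\sqrt\gamma$ or $h(\ell)<2\sqrt\rho$, then (1) fuses with probability tending to zero.*

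The error $\Phi(-\sqrt s)$ is the smallest possible even when the clusters are known. It approaches $1/2$ as $s\to0$.

### 4.2. The Fusion Threshold

**Corollary 3.** *In the setting of Theorem 2, some deterministic sequence of penalties fuses with probability tending to one if*
$$h(1+\sqrt\gamma)>2\sqrt\rho .$$
*Under the reverse strict inequality, every such sequence fuses with probability tending to zero.*

**Many clusters.** If $r/\log m\to\infty$, then $\rho=0$ and the condition becomes
$$s>2\sqrt\gamma+\gamma .$$
For square matrices this is $s>3$, and the window is $2<\ell<\sqrt{1+s}$. This range of $r$ lies beyond the sharp results for the $k$-means relaxation cited in Section 2.

**Few clusters.** If $r=o(\log m)$, then $\gamma=0$ and the threshold is
$$n=\frac{4K\log m}{h(1)^2}.$$
At the same separation of centers, the minimax cutoff of X. Chen & Yang (2021) is this formula with $s/\sqrt{1+s}$ in place of $h(1)$. We have $h(1)\sim\sqrt s$ as $s\to\infty$ and $h(1)\sim s/2$ as $s\to0$. The ratio of the two feature counts therefore tends to $1$ for strong signals and to $4$ for weak signals.

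## 5. Implementation

The solver of Lim et al. (2015) applies unchanged. If $r\le K$, the penalty in Theorem 1 can be chosen from $m$, $n$ and $b$ alone, by replacing $m+r^2$ with $2m$.

The choice of penalty matters. For unit-variance Gaussian weights with $s>1$ and $\rho=0$, their practical value $\lambda=\sqrt{2n}$ fuses when $\gamma<(\sqrt2-1)^2$, but not for square matrices.

Our results are theoretical, and we report no experiments. Unequal cluster sizes and asymmetric labels are not covered.

## References

Bandeira, A. S., Khoo, Y., and Singer, A. Open problem: Tightness of maximum likelihood semidefinite relaxations. In *COLT*, 2014.

Cai, C., Li, G., Chi, Y., Poor, H. V., and Chen, Y. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*, 2021.

Chen, J. and Yang, Y. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

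Chen, X. and Yang, Y. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Information Theory*, 2021.

Chi, E. C., Allen, G. I., and Baraniuk, R. G. Convex biclustering. *Biometrics*, 2017.

Even, B., Giraud, C., and Verzelen, N. Computation-information gap in high-dimensional clustering. In *COLT*, 2024.

Giraud, C. and Verzelen, N. Partial recovery bounds for clustering with the relaxed $K$-means. *Mathematical Statistics and Learning*, 2019.

Hocking, T. D., Joulin, A., Bach, F., and Vert, J.-P. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

Lim, S. H., Chen, Y., and Xu, H. A convex optimization framework for bi-clustering. In *ICML*, 2015.

Ndaoud, M., Sigalla, S., and Tsybakov, A. B. Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Information Theory*, 2022.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

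Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wainwright, M. J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Information Theory*, 2009.

Xu, J., Wu, R., Zhu, K., Hajek, B., Srikant, R., and Ying, L. Jointly clustering rows and columns of binary matrices: Algorithms and trade-offs. In *SIGMETRICS*, 2014.

---

# Supplementary Material

We write $x\lesssim y$ if $x\le C'(\log n)^{c'}y$. Here $c'$ is universal, and $C'$ depends only on $b$ and, for Theorem 2, on its fixed parameters. These constants never depend on the $C$ and $c$ of Theorem 1.

We use two standard matrix bounds.

* **Singular values** (Vershynin, 2018, §§4.4, 4.6, 7.3). Take a $d\times n$ matrix with $d\le n$ and independent, centered, unit-variance, $b$-sub-Gaussian entries. With probability at least $1-2e^{-t^2/2}$, its singular values lie in $\sqrt n\pm C_b(\sqrt d+t)$. For Gaussian entries $C_b=1$. For independent centered entries bounded by $\tau$, the norm is at most $C\tau(\sqrt n+t)$ with the same probability.
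* **Matrix Bernstein** (Tropp, 2012). Let $S_j$ be independent centered $d_1\times d_2$ matrices with $\|S_j\|\le L$. Suppose $\sum\mathbb E S_jS_j^\top$ and $\sum\mathbb ES_j^\top S_j$ have norm at most $\nu$. Then $\Pr(\|\sum S_j\|\ge t)\le(d_1+d_2)\exp\big(-t^2/(2\nu+2Lt/3)\big)$.

## A. A Certificate for Fusion

Let $U\in\mathbb R^{m\times r}$ have entries $U_{ip}=K^{-1/2}\mathbf 1\{i\in C_p\}$. Put
$$\Pi=I-UU^\top,\qquad G=U^\top W,\qquad R=\Pi W=\Pi(Y^*\circ\zeta).$$
The entries of $G$ are i.i.d. copies of a symmetric variable $g$ with $\mathbb Eg^2=1+s$. In the Gaussian case, $|g|$ has the law used in (2).

Restricting (1) to matrices $Y=\sqrt K\,UX$ gives the *reduced program*: maximize $\langle G,X\rangle-\lambda\|X\|_*$ over $\|X\|_\infty\le1$. Its optimality conditions are
$$G=Z+M,\qquad Z\in\lambda\,\partial\|X\|_*,\qquad M_{pj}X_{pj}=|M_{pj}|. \tag{3}$$
Fix a solution $(X,Z,M)$ as a measurable function of $G$. If $X$ has rank $r$, then $ZZ^\top=\lambda^2I$.

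**Lemma 4.** *Suppose $X$ has rank $r$ and, for each $p$, the columns $Z_{\cdot j}$ with $M_{pj}\ne0$ span $\mathbb R^r$. Suppose some $\Gamma\in\mathbb R^{m\times n}$ satisfies:*

* *(a) $U^\top\Gamma=0$ and $\Gamma Z^\top=RZ^\top$;*
* *(b) for $i\in C_p$, $\Gamma_{ij}=M_{pj}t_{ij}/\sqrt K$ with $t_{ij}>-1$;*
* *(c) $\|R-\Gamma\|<\lambda$.*

*Then (1) fuses, and $\hat Y=\sqrt K\,UX$.*

*Proof.* Write $W=\Omega+\Psi$, where $\Omega=UM+\Gamma$ and $\Psi=UZ+(R-\Gamma)$. By (a), the two terms of $\Psi$ have orthogonal row spaces and orthogonal column spaces. Hence $\|\Psi\|=\lambda$ by (c). By (b), $\Omega_{ij}$ has the sign of $M_{pj}$. For feasible $Y$,
$$\langle W,Y\rangle-\lambda\|Y\|_*=\langle\Omega,Y\rangle+\big(\langle\Psi,Y\rangle-\lambda\|Y\|_*\big)\le\|\Omega\|_1,$$
with equality at $\sqrt K\,UX$.

Any maximizer $Y$ must satisfy $\langle\Psi,Y\rangle=\lambda\|Y\|_*$. By (c), its rows then lie in the row space of $Z$. It must also satisfy $Y_{ij}=X_{pj}$ whenever $i\in C_p$ and $M_{pj}\neq0$. Thus $Y_i-X_p=u^\top Z$ vanishes on a spanning set of columns, so $u=0$. Finally, the rows of $X$ are distinct because $X$ has rank $r$. ∎

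## B. The Reduced Program

In the proofs we write $\ell=\lambda/\sqrt n$ and choose $\tau$ with $\mathbb E\min\{g^2,\tau^2\}=\ell^2$. Let $Z^0$ be $G$ clipped entrywise to $[-\tau,\tau]$. Put
$$M^0=G-Z^0,\qquad D=Z-Z^0=M^0-M.$$
The next lemma shows that the reduced program essentially clips $G$.

**Lemma 5.** *Suppose $1\le\ell\le\tau\lesssim1$. Let $\delta\in(0,1]$ and $k=\lfloor \frac n2\Pr(|g|\ge\tau+2\delta)\rfloor$. Suppose $\delta k\ge C_1(\log n)^{c_1}r\sqrt n$ for sufficiently large $C_1,c_1$. Then, with probability at least $1-n^{-2}$:*

* *(i) $X$ has rank $r$, and $\tau X=TZ$ for a matrix $T$ with $\|T-I\|_F\le\frac12$. Moreover, $\|T-I\|_F\lesssim r\sqrt n/k$ and $\|D\|_F\lesssim r\sqrt{n/k}$.*
* *(ii) For each $p$ there is a set $J_p$ of at most $k$ columns, determined by $G$, on which $|M_{pj}|\ge\delta$. It satisfies $\sum_{j\in J_p}|\langle u,Z_{\cdot j}\rangle|\gtrsim k|u|$ for all $u\in\mathbb R^r$.*

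*Proof.* **Random estimates.** Let $\Xi=Z^0Z^{0\top}-\lambda^2I$. Each entry is a centered sum of $n$ independent bounded terms, so Hoeffding's inequality gives $e:=\|\Xi\|_F\lesssim r\sqrt n$.

Let $I_p$ consist of the first $k$ columns with $|M^0_{pj}|\ge2\delta$. These exist by Chernoff's bound. Condition on the absolute values in row $p$ of $G$. The entries of the column submatrix $Z^0_{I_p}$ are then independent, symmetric, bounded by $\tau$, and of variance at least $1$.

For a unit vector $u$ and $j\in I_p$, the variable $\langle u,Z^0_{\cdot j}\rangle$ is $\tau$-sub-Gaussian. Its second moment is at least $1$ and its fourth moment is at most $3\tau^4$. By Hölder's inequality, its absolute value has mean at least $1/(\sqrt3\tau^2)$. Apply sub-Gaussian concentration on a net whose mesh is a small multiple of $\tau^{-3}$, and extend to all $u$ using the spectral norm bound. This gives $\alpha\in(0,1]$ with $\alpha\gtrsim1$ such that, for all $p$ and $u$,
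$$\sum_{j\in I_p}|\langle u,Z^0_{\cdot j}\rangle|\ge\alpha k|u|,\qquad \|Z^0_{I_p}\|\le\frac{\sqrt k}{\alpha}. \tag{4}$$
The hypothesis on $k$ gives the required probability, and also $\varepsilon:=e/(\delta k)\le\alpha^3/16$.

**A deterministic inequality.** Let $T=\tau(XX^\top)^{1/2}/\lambda\succeq0$, so that $\tau X=TZ$ by (3). Put
$$P=T-I,\qquad x=\|P\|_F,\qquad \Delta=\tau X-Z^0=TD+PZ^0 .$$
Both $\tau X$ and $Z^0$ lie in the box of radius $\tau$. Hence $\langle M,\Delta\rangle\ge0$ and $\langle M^0,\Delta\rangle=-\sum|M^0_{pj}||\Delta_{pj}|$. Since $D=M^0-M$,
$$\sum|M^0_{pj}||\Delta_{pj}|+\langle D,TD\rangle+\langle D,PZ^0\rangle\le0 .$$
Next, $\langle T,ZZ^\top\rangle=\lambda^2\operatorname{tr}T$ and $\|Z\|\le\lambda$. Therefore
$$0\le\langle P,ZZ^\top-\lambda^2I\rangle=\langle P,\Xi\rangle+2\langle D,PZ^0\rangle+\langle D,TD\rangle-\|D\|_F^2 .$$
Eliminating $\langle D,PZ^0\rangle$ gives
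$$2\sum|M^0_{pj}||\Delta_{pj}|+\langle D,TD\rangle+\|D\|_F^2\le\langle P,\Xi\rangle\le xe. \tag{5}$$

**Part (i).** By (4), $\alpha k|P_p|\le\sum_{j\in I_p}|\Delta_{pj}|+\sqrt k\,|(TD)_p|$. Take the Euclidean norm over $p$. Using (5) and $\|TD\|_F^2\le(1+x)\langle D,TD\rangle$, we obtain
$$\alpha x\le \frac{x\varepsilon}4+\sqrt{(1+x)x\delta\varepsilon}.$$
It follows that $x\le8\delta\varepsilon/\alpha^2\le\frac12$. Then (5) gives $\|D\|_F\le3\delta\varepsilon\sqrt k/\alpha$. Since $T$ is invertible, $X$ has rank $r$.

**Part (ii).** Let $J_p=\{j\in I_p:|D_{pj}|\le\delta\}$, so that $|M_{pj}|\ge\delta$ on $J_p$. At most $9\varepsilon^2k/\alpha^2$ columns of $I_p$ are removed. By Cauchy–Schwarz, this lowers the sum in (4) by at most $3\varepsilon k|u|/\alpha^2$. Replacing $Z^0$ by $Z$ lowers it by at most $\sqrt k\|D\|_F|u|\le3\varepsilon k|u|/\alpha$. At least $\alpha k|u|/2$ remains. ∎

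## C. Proof of Theorem 1

Put $s_0=\min\{s,1\}\ge2\eta$ and $d=m+r^2$.

**Applying Lemma 5.** Let $L$ be a large multiple of $b\sqrt{\log n}$. If $\sqrt s\le2L$, truncating $|g|$ at $3L$ changes $\mathbb Eg^2$ by at most $n^{-2}$. Otherwise $|g|\ge L$ with probability at least $1/2$. In both cases, $\mathbb E\min\{g^2,9L^2\}\ge1+3s_0/4$. Hence $\tau\le3L$ and
$$\frac{s_0}4\le6L\int_0^{3L}\Pr(|g|>\tau+x)\,dx .$$
Let $A_0=\sup_{0<\delta\le1}\delta\Pr(|g|\ge\tau+2\delta)$. The integrand is at most $\min\{1,A_0\max\{1,2/x\}\}$, so the integral is at most $1/n+A_0(2\log(2n)+3L)$. Thus some $\delta$ satisfies $\delta k\gtrsim s_0n$. Lemma 5 applies when $C$ and $c$ are large.

**The residual.** Condition on the multiset $\{W_{ij}:i\in C_p\}$ for every $(p,j)$. This fixes $G$ and $\|R\|_\infty$, and $\|R\|_\infty\lesssim1$ except with probability $n^{-2}$. Within each block, the entries are in an independent uniformly random order. The columns of $R$ are therefore independent and centered, with covariance at most $2\|R\|_\infty^2I$.

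Let $I$ be a set of rows, and let $A$ be a $q\times n$ matrix determined by $G$, with $q\le r$. Matrix Bernstein gives, with failure probability $n^{-5}$,
$$\|R_IA^\top\|\lesssim\sqrt{|I|+q}\;\|A\|. \tag{6}$$

**The certificate.** Let $H_p=(Z_{J_p}Z_{J_p}^\top)^{-1}Z_{J_p}$, extended by zero columns outside $J_p$. Then $H_pZ^\top=I$. By Lemma 5(ii), the smallest singular value of $Z_{J_p}$ is $\gtrsim\sqrt k$, so $\|H_p\|\lesssim k^{-1/2}$. By Lemma 5(i), $|Z_{\cdot j}|\le2\tau\sqrt r$, so each column of $H_p$ has norm $\lesssim\sqrt r/k$.

Define $\Gamma$ by its row blocks:
$$\Gamma_{C_p}=R_{C_p}Z^\top H_p .$$
Condition (a) is immediate. For $i\in C_p$, the entry $\Gamma_{ij}$ vanishes outside $J_p$. On $J_p$, (6) gives $|\Gamma_{ij}|\lesssim\sqrt{nr}/k$. Hence
$$\frac{\sqrt K|\Gamma_{ij}|}{|M_{pj}|}\lesssim\frac{\sqrt{mn}}{\delta k}\lesssim\frac{\sqrt{m/n}}{s_0}.$$
The left side is below $1$ for large $C$ and $c$, which proves (b).

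For (c), summing over row blocks and using (6) gives
$$\|\Gamma\|^2\lesssim \frac{dn}{k}\lesssim\frac d{s_0},\qquad \|\Gamma R^\top\|^2\le\sum_p\|R_{C_p}Z^\top\|^2\|RH_p^\top\|^2\lesssim\frac{dm}{s_0}.$$
The singular value bound gives $\|R\|^2-n\lesssim\sqrt{mn}$, except with probability $n^{-2}$. Since $s_0\ge\sqrt{d/n}$, we conclude that $\|R-\Gamma\|^2-n\lesssim\sqrt{dn}$. For large $C$ and $c$, this yields $\|R-\Gamma\|^2<n(1+\eta)\le\lambda^2$.

Lemma 4 and a union bound complete the proof. ∎

## D. Proof of Theorem 2, Part 1

Write $x\prec y$ if, for every $\epsilon>0$, we have $x\le m^\epsilon y$ with probability tending to one, simultaneously over all indices involved. Note that $K\ge\sqrt m$, and that $r^2/n=O(K^{-a})$ is polynomially small.

Lemma 5 applies with $\delta=1$ and $k$ of order $n$. It gives
$$\|D\|_F\prec r,\qquad\|\tau X-Z^0\|_F\prec r. \tag{7}$$
Since $r=o(\sqrt{rn})$ by a polynomial factor and $g$ has no atom at zero, all but a vanishing fraction of the entries of $X$ have the sign of $G$. The claim about sign errors therefore follows once we verify Lemma 4.

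For Gaussian noise, $R$ is independent of $G$. We may write $R=\Pi N$, where $N$ is a standard Gaussian matrix independent of $G$. Let $Q=Z/\lambda$ if $X$ has rank $r$, and let $Q$ be a fixed matrix with orthonormal rows otherwise. Then $\xi=NQ^\top$ is a standard Gaussian $m\times r$ matrix **independent of $G$**. Put
$$\kappa=\frac{\sqrt{K/n}}{h(\ell)},\qquad\theta_i=\kappa\xi_i .$$
The assumptions give $\kappa^2(r+\log m)=O(1)$, and hence $\kappa^2\log r\to0$.

### D.1. A Nonnegative Reweighting

Fix $\beta>0$ such that $1-2\beta$ exceeds the limit of $2\sqrt\rho/h(\ell)$. Call $\theta\in\mathbb R^r$ *admissible* for $p$ if
$$|\theta_q|-\theta_p\le1-2\beta\qquad\text{for all }q\ne p.$$
The maximum of $2mr$ centered Gaussians of variance $2\kappa^2$ is at most $(2+o(1))\kappa\sqrt{\log(2mr)}$ with probability tending to one. So with that probability, every $\theta_i$ is admissible for its own cluster.

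In the rest of Appendix D, $g=(g_1,\dots,g_r)$ denotes a generic column of $G$, and $z$ denotes its clipping. For $q\neq p$, let $x_q=\operatorname{sign}(g_p)z_q/\tau$. These variables are i.i.d., symmetric, and independent of $g_p$. They have variance $v=\ell^2/\tau^2$ and atoms at $\pm1$. Define
$$f(u,x)=\begin{cases}1+ux/v,&|u|\le v,\\[2pt] (1+ux)\,\mathbf 1\{|x|=1\}/\Pr(|g_1|\ge\tau),&v<|u|\le1.\end{cases}$$
Then $f\ge0$, $\mathbb Ef(u,x_q)=1$ and $\mathbb E[x_qf(u,x_q)]=u$.

For admissible $\theta$, let $w=1-\beta+\theta_p$, so that $w\ge\beta+|\theta_q|$ for $q\neq p$. Set
$$t_p(\theta,g)=\beta-1+w\prod_{q\ne p}f(\theta_q/w,x_q).$$
For other $\theta$, set $t_p=0$. Always $t_p\ge\beta-1$.

For admissible $\theta$, we have $\mathbb E[t_p\mid g_p]=\theta_p$ and $\mathbb E[t_px_q\mid g_p]=\theta_q$. Therefore
$$\mathbb E_g\big[(g_p-z_p)\,t_p(\theta,g)\,z\big]=\mu\tau\theta. \tag{8}$$

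**Moments.** There is a constant $C$ with $f(u,x)\le\exp(ux/v+Cu^2)$. Let $\theta\sim N(0,\kappa^2I)$. Fix $\theta_p$ with $w\ge\beta$ and integrate over the other coordinates. In the $k$-th moment, each factor contributes at most $e^{C_k\kappa^2}$. Since $\kappa^2r=O(1)$, for each fixed $k$ we get
$$\sup_g\mathbb E_\theta|t_p(\theta,g)|^k=O(1). \tag{9}$$

Call $\theta$ *typical* if $\|\theta\|_\infty\le c_0$. Choose the constant $c_0$ so small that typical vectors are admissible and use only the first case of $f$. For some $c_2,c_3>0$,
$$\Pr(\theta\text{ is not typical})\le2re^{-c_2(r+\log m)}=O(r^{-4}m^{-2c_3}). \tag{10}$$
For typical $\theta$, the product is a Riesz product, and
$$t_p=\theta_p+\sum_{\emptyset\ne S\not\ni p}w^{1-|S|}\prod_{q\in S}\frac{\theta_qx_q}{v}. \tag{11}$$
By sign symmetry, this integrates to zero over typical $\theta$. Cauchy–Schwarz with (9) and (10) then gives $\sup_g|\mathbb E_\theta t_p|=O(m^{-c_3})$.

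For $i\in C_p$, put
$$t_{ij}=t_p(\theta_i,G_{\cdot j}),\qquad\Gamma^0_{ij}=M^0_{pj}t_{ij}/\sqrt K .$$
By (8) and the choice of $\kappa$, $\mathbb E[\Gamma^0_iZ^{0\top}\mid\xi]=\lambda\xi_i$ whenever $\theta_i$ is admissible. The $t_{ij}$ are independent over $i$ given $G$, and independent over $j$ given $\xi$. The Marcinkiewicz–Zygmund inequality, (9), and Markov's inequality with a high moment give
$$|t_{ij}|\prec1,\qquad\Big|\frac1K\sum_{i\in C_p}t_{ij}\Big|\prec K^{-1/2}+m^{-c_3},\qquad|(\Gamma^0Z^{0\top}-\lambda\xi)_{iq}|\prec\sqrt{n/K}. \tag{12}$$

### D.2. The Spectral Norm

We claim that
$$\|\Gamma^0-\xi Z^0/\lambda\|=o_P(\sqrt n). \tag{13}$$
For $i\in C_p$, the $(i,j)$ entry of this matrix is $F_p(\theta_i,G_{\cdot j})/\sqrt K$, where
$$F_p(\theta,g)=(g_p-z_p)\,t_p(\theta,g)-\frac{\mu\tau}{\ell^2}\langle\theta,z\rangle .$$
By (9), $\mathbb EF_p^4=O(1)$. Regard $F_p(\theta,\cdot)$ as an element of $L^2(g)$. For admissible $\theta$, (8) says that it is the component of $(g_p-z_p)t_p$ orthogonal to $z_1,\dots,z_r$.

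**The population operator.** We first show that $\mathcal C=\sum_p\mathbb E_\theta[F_p\otimes F_p]$ has norm $o(1)$. By (10), atypical $\theta$ contribute $o(1)$. For the typical part, it suffices to bound
$$\Sigma=\sum_p\mathbb E_\theta\big[\langle(g_p-z_p)t_p,\varphi\rangle^2;\ \theta\text{ typical}\big]$$
for unit vectors $\varphi\in L^2(g)$ orthogonal to all the $z_q$.

Let $\varphi=\sum_S\varphi_S$ be the orthogonal Hoeffding decomposition. Thus $\varphi_S$ depends only on the coordinates in $S$ and is centered in each of them. Let $\chi_S=\prod_{q\in S}(z_q/\ell)$, which has unit norm.

On the typical set, the terms of (11) are orthogonal as functions of $\theta$, again by sign symmetry. Therefore
$$\Sigma\le\sum_p\sum_{S\not\ni p}(C\kappa^2)^{\max\{|S|,1\}}\big\langle(g_p-z_p)\operatorname{sign}(g_p)^{|S|}\chi_S,\ \varphi\big\rangle^2 .$$
The function of $g_p$ here has mean $0$ for even $|S|$ and mean $\mu$ for odd $|S|$. Its centered part, multiplied by $\chi_S$, pairs only with $\varphi_{S\cup\{p\}}$. The term $\mu\chi_S$ pairs only with $\varphi_S$, and contributes nothing when $|S|=1$. So the squared inner product is at most
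$$C\|\varphi_{S\cup\{p\}}\|^2+C\,\mathbf 1\{|S|\ge3\}\,\|\varphi_S\|^2 .$$
A set of size $k$ can be written as $S\cup\{p\}$ in $k$ ways. Hence
$$\Sigma\le C\max_{k\ge1}k(C\kappa^2)^{\max\{k-1,1\}}+Cr(C\kappa^2)^3=O(\kappa^2)=o(1).$$

**Sampling the rows.** Write $F^i=F_p(\theta_i,\cdot)$ for $i\in C_p$, and let $\hat{\mathcal C}=K^{-1}\sum_iF^i\otimes F^i$. This is a sum of independent terms with total mean $\mathcal C$. In the Hilbert–Schmidt norm,
$$\mathbb E\|\hat{\mathcal C}-\mathcal C\|_{HS}^2=O(m/K^2)=o(1).$$

**Sampling the columns.** Given $\xi$, the columns $f_j$ of the matrix in (13) are i.i.d. Their second-moment matrix is $V=(\langle F^i,F^{i'}\rangle/K)_{i,i'}$, and $\|V\|=\|\hat{\mathcal C}\|=o_P(1)$. Finally,
$$\mathbb E\Big\|\frac1n\sum_jf_jf_j^\top-V\Big\|_F^2\le\frac{\mathbb E|f_1|^4}n=O(r^2/n)=o(1).$$
This proves (13). Since $\|\xi\|$ and $\|Z^0\|$ are $O_P(\sqrt n)$, we also obtain $\|\Gamma^0\|=O_P(\sqrt n)$.

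### D.3. Making the Certificate Exact

Let $\Gamma^1_{ij}=M_{pj}t_{ij}/\sqrt K$. By (7) and (12),
$$\|\Gamma^1-\Gamma^0\|_F\prec r,\qquad|\Gamma^1_i-\Gamma^0_i|\prec r/\sqrt K,\qquad|\Gamma^0_i|\prec\sqrt{n/K}.$$
Consider the remaining error
$$\mathcal E=\lambda\xi-\Gamma^1Z^\top=(\lambda\xi-\Gamma^0Z^{0\top})-\Gamma^0D^\top-(\Gamma^1-\Gamma^0)Z^\top .$$
Bounding the three terms separately gives $|\mathcal E_i|\prec r\sqrt{n/K}$ and $\|\mathcal E\|_F\prec r\sqrt n$.

Lemma 5(ii) bounds from below the support function of the convex set
$$\{Zy:\ \operatorname{supp}y\subseteq J_p,\ \|y\|_\infty\le1\}.$$
This set therefore contains a centered ball of radius $\gtrsim n$. So for $i\in C_p$, there is a row $\Gamma^2_i$ supported on $J_p$ with $\Gamma^2_iZ^\top=\mathcal E_i$ and $\|\Gamma^2_i\|_\infty\lesssim|\mathcal E_i|/n$. Consequently,
$$\sqrt K\|\Gamma^2\|_\infty\prec r/\sqrt n,\qquad\|\Gamma^2\|_F\prec r .$$

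Take $\Gamma=\Pi(\Gamma^1+\Gamma^2)$. Then $U^\top\Gamma=0$ and $\Gamma Z^\top=\lambda\Pi\xi=RZ^\top$, which is (a).

Since $|M_{pj}|\ge1$ on $J_p$, adding $\Gamma^2$ changes the coefficients $t_{ij}$ by $o_P(1)$ uniformly. By (12), subtracting the cluster averages does the same. The final coefficients are at least $\beta-1-o_P(1)$, which gives (b).

For (c), write
$$R-\Gamma=\Pi N(I-Q^\top Q)-\Pi(\Gamma^1+\Gamma^2-\xi Z/\lambda).$$
The first term has norm at most $\|N\|\le(1+\sqrt\gamma+o_P(1))\sqrt n$. The second has norm $o_P(\sqrt n)$, by (7), (13) and the Frobenius bounds above. The limit of $\ell$ exceeds $1+\sqrt\gamma$, so (c) holds. Lemma 4 applies. ∎

## E. Proof of Theorem 2, Part 2

If (1) fuses, its solution is constant on clusters, and uniqueness gives $\hat Y=\sqrt K\,UX$. We show that this has vanishing probability.

### E.1. The Case $\ell<1+\sqrt\gamma$

The optimality conditions of (1) provide a matrix $\Omega$ with $\|W-\Omega\|\le\lambda$ and $\|\Omega\|_1$ equal to the optimal value. Under fusion, this value is at most $\sqrt K\|G\|_1=O_P(mn/\sqrt K)$.

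Fix a small $\epsilon>0$ and let $k=\lceil\epsilon m\rceil$. Let $A=\sum_{l\le k}u_lv_l^\top$ be formed from the top $k$ singular pairs of $R$. The rows of $A$ have norm at most $1$ and rotation-invariant laws, so $\|A\|_\infty=O_P(\sqrt{\log n/n})$. Since $U^\top A=0$,
$$\lambda\ge\frac{\langle W-\Omega,A\rangle}k\ge\sigma_k(R)-O_P\big(\epsilon^{-1}\sqrt{n\log n/K}\big)=\sigma_k(R)-o_P(\sqrt n).$$

The nonzero singular values of $R$ are those of an $(m-r)\times n$ standard Gaussian matrix. If $\gamma=0$, they all equal $(1+o_P(1))\sqrt n$. If $\gamma>0$, the Marchenko–Pastur law says that their empirical distribution, scaled by $\sqrt n$, converges to a law with upper edge $1+\sqrt\gamma$. In either case, a small enough $\epsilon$ contradicts $\ell<1+\sqrt\gamma$.

### E.2. The Case $\ell\ge1+\sqrt\gamma$ and $h(\ell)<2\sqrt\rho$

Let $i\in C_p$, and let $y=X_q-X_p$ or $y=-X_p$. Adding a small positive multiple of $y$ to row $i$ of $\hat Y$ preserves feasibility. Since $y$ lies in the row space of $X$, the derivative of the penalty in this direction is $\langle Z_p,y\rangle/\sqrt K$. As $W_i=R_i+G_p/\sqrt K$, optimality requires
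$$\langle R_i,y\rangle\le-\frac{\langle M_p,y\rangle}{\sqrt K}. \tag{14}$$
Given $G$, and for $y\ne0$, the variables $\langle R_i,y\rangle/|y|$ with $i\in C_p$ are $K$ independent standard Gaussians minus their average.

**Suppose $\ell<\sqrt{1+s}$.** Then $\rho>0$, so $r=O(\log m)$ and $\log K\sim\log m$. The bounds (7) hold as before. (If $\lambda/\sqrt n$ approaches $1$ from below, apply Lemma 5 to $2G$ and $2\lambda$; its proof uses only that the entries of $G$ are i.i.d. and symmetric.)

Take $p=1$ and $y=X_2-X_1$. By (7) and the law of large numbers,
$$|y|^2=\big(2\ell^2/\tau^2+o_P(1)\big)n,\qquad-\langle M_1,y\rangle=(\mu+o_P(1))n .$$
Maximizing (14) over $i\in C_1$ gives
$$\sqrt{2\log m}\cdot\sqrt{2n}\,\frac\ell\tau\le(1+o_P(1))\frac{\mu n}{\sqrt K}.$$
In the limit this says $2\sqrt\rho\le h(\ell)$, a contradiction.

**Suppose $\ell=\sqrt{1+s}$.** Again $\rho>0$ and $r=O(\log m)$. Taking $y=-X_p$ in (14) shows that, with probability tending to one, $|M_p|^2\ge K\log K$ for every nonzero row $X_p$. Fusion requires at least $r-1$ nonzero rows. Hence $\|M\|_F^2\ge c_4rn$ for a constant $c_4>0$.

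On the other hand, let $Z'$ be $G$ clipped at a fixed level $\tau'$. Its entries have variance below $1+s$, so $\|Z'\|<\lambda$ with probability tending to one. By (3),
$$\|M\|_1=\langle G,X\rangle-\lambda\|X\|_*\le\|G-Z'\|_1 .$$
Since $\tau'$ is arbitrary, $\|M\|_1=o_P(rn)$. Also, $\|G-M\|_F^2\le r\lambda^2=\|G\|_F^2+o_P(rn)$. Expanding the square gives
$$\|M\|_F^2\le2\tau'\|M\|_1+2\|G-Z'\|_F\|M\|_F+o_P(rn).$$
Letting $\tau'\to\infty$ after $m\to\infty$ yields $\|M\|_F^2=o_P(rn)$, a contradiction.

**Suppose $\ell>\sqrt{1+s}$.** We have $\|GG^\top/n-(1+s)I\|_F=O_P(r/\sqrt n)$. Thus $\|G\|<\lambda$ and $X=0$ with probability tending to one, so different clusters are not separated. ∎

## F. Properties of $h$ and Proof of Corollary 3

The level $\tau$ increases continuously with $\ell$. As $\ell\uparrow\sqrt{1+s}$, we have $\tau\to\infty$ and $\tau\mu\to0$. Hence $h$ is continuous.

For monotonicity, put $\pi=\Pr(|g|>\tau)$ and $A=\mathbb E[g^2;|g|\le\tau]$, so that $\ell^2=A+\tau^2\pi$. Differentiation gives
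$$\frac{dh}{d\tau}=\frac{\mu A-\tau\pi\ell^2}{\ell^3}.$$
Since $A/\ell^2\le1-\pi$, it suffices to show that $(1-\pi)\mu/\pi<\tau$.

The mean excess of a standard Gaussian over a level $u$ is at most $0.8+(-u)_+$. Hence $\mu/\pi\le0.8+|x-\sqrt s|$ for every $x\in[0,\tau]$. The density of $|g|$ at $x$ is at most $2\phi(x-\sqrt s)$, where $\phi$ is the standard normal density. Therefore
$$(1-\pi)\frac\mu\pi\le\tau\max_{y\ge0}2\phi(y)(0.8+y)<0.94\,\tau .$$
So $h$ is strictly decreasing.

If $h(1+\sqrt\gamma)>2\sqrt\rho$, choose $\ell$ slightly above $1+\sqrt\gamma$ and apply Part 1 of Theorem 2. Under the reverse inequality, every subsequential limit of $\lambda/\sqrt n$ falls under Part 2. This proves Corollary 3. ∎

Finally, at $\ell=1$ we have $s=2\tau\mu+\mathbb E(|g|-\tau)_+^2$. As $s\to0$, $\tau\to\infty$ and the last term is $o(\tau\mu)$, so $h(1)\sim s/2$. As $s\to\infty$, $\tau\to1$ and $\mu\sim\sqrt s$, so $h(1)\sim\sqrt s$.
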